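# All Facets of the Uncapacitated Single-Consumer Fixed-Charge Transportation Polytope with Product Blending

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fixed charges and linear blending requirements occur together in many distribution models of the process industries. Papageorgiou, Toriello, Nemhauser and Savelsbergh found two classes of facets for the uncapacitated single-consumer set with these features. They obtained its convex hull when only one supplier is above the quality threshold, or only one is below it. Under their assumption that the supplier qualities differ from each other and from the threshold, we determine all facets for any positive numbers $m_+$ and $m_-$ of suppliers above and below the threshold. Apart from bounds and the demand constraint, the facets are in bijection with certain dissections of a square into rectangles, together with assignments of suppliers to the rectangles. Their coefficients come from the absorption probabilities of a random walk on the dissection. The two known classes arise from dissections with one or two segments. We deduce that the face lattice depends only on $(m_+,m_-)$, and that the number of facets is $\nu^{(1+o(1))(m_++m_-)}$ as $\nu=\min\{m_+,m_-\}\to\infty$. Under a similar distinctness assumption, we also describe the convex hull when the blending constraint has a nonzero right-hand side.

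## 1 Introduction and Problem Statement

A refinery or chemical plant can often meet a quality specification by mixing material that exceeds it with cheaper material that falls short. If each supply route carries a fixed cost, the choice of routes and the choice of the mixture must be made together. The *fixed-charge transportation problem with product blending* (FCTPwB), introduced by Papageorgiou, Toriello, Nemhauser and Savelsbergh [9], models this decision.

Let $S=\{1,\dots,m\}$ be a set of suppliers and $C$ a set of consumers. The flow from supplier $i$ to consumer $j$ is $x_{ij}$, and the binary variable $y_{ij}$ indicates whether that arc is open. Let $p_{ij}$ be the quality of supplier $i$ minus the minimum quality accepted by consumer $j$. The FCTPwB maximizes revenue minus fixed costs, subject to bounds on supplies and demands and to

$$
\sum_{i\in S}p_{ij}x_{ij}\ge 0\quad (j\in C),\qquad 0\le x_{ij}\le u_{ij}y_{ij},\quad y_{ij}\in\{0,1\}\quad(i\in S,\ j\in C). \tag{1}
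$$

Cutting planes for this model come from the relaxation with one consumer and no arc capacities. That relaxation is the subject of this paper. A supplier is *good* if its quality exceeds the consumer's threshold, and *bad* if its quality is below it.

Polyhedral work on fixed-charge flows includes the flow cover inequalities of Padberg, Van Roy and Wolsey [8] and the formulations on trees of Angulo and Van Vyve [2]. Neither involves blending. Dey, Kocuk and Santana [5] convexify continuous substructures of pooling problems. The closest work is [9] itself. Its Theorems 1 and 2 give the lifted blending and lifted variable upper bound facets. Its Theorems 3 and 4 show that these complete the formulation if there is a single good or a single bad supplier. An example in [9] shows that they do not suffice with two suppliers of each kind. We know of no later description of the general case in the original variables. An extended formulation of polynomial size follows at once from the known extreme points, as in disjunctive programming [3]. The problem is to identify the facets of its projection.

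We solve this problem under the assumptions of [9], which are recalled in Section 2. That section introduces the *floorplan inequalities* and proves that they define distinct facets. Section 3 proves that there are no other facets, apart from bounds and the demand constraint. Section 4 shows that the face lattice does not depend on the quality values, and it counts the facets. The classes of [9] form a vanishing fraction of them when good and bad suppliers are both numerous. Section 4 also treats a nonzero right-hand side in the blending constraint, a question raised in [9, Section 5]. Section 5 lists open problems.

Two ideas are borrowed from other areas. The completeness proof follows the strategy of Rote, Santos and Streinu [10], who found the extreme rays of the cone of expansive motions by perturbing it into a simple polyhedron. The random walk is a version of the martingale that Kenyon and Sheffield [7] associate with a system of segments meeting in T-junctions.

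## 2 An Uncapacitated Single-Consumer Model

We drop the consumer index and scale the maximum demand to one. As in [9], lower bounds on supply and demand are zero, and the numbers $p_1>\dots>p_m$ are distinct and nonzero. The good suppliers are $S^+=\{1,\dots,m_+\}$ and the bad suppliers are $S^-=\{m_++1,\dots,m\}$. Both sets are nonempty, and $m_-=m-m_+$. Put $q_i=p_i$ for $i\in S^+$ and $r_k=-p_k$ for $k\in S^-$. The feasible set is

$$
X=X_{m_+,m_-}=\Big\{(\mathbf x,\mathbf y)\in\mathbb R^m_+\times\{0,1\}^m:\ \sum_{i\in S^+}q_ix_i\ge\sum_{k\in S^-}r_kx_k,\ \ \sum_{j\in S}x_j\le1,\ \ \mathbf x\le\mathbf y\Big\}. \tag{2}
$$

### 2.1 Extreme Points and Valid Inequalities

For $j\in S$, $i\in S^+$ and $k\in S^-$, we call the vectors

$$
(\mathbf 0,\mathbf e_j),\qquad(\mathbf e_i,\mathbf e_i),\qquad \mathbf g_{ik}=\Big(\frac{r_k\mathbf e_i+q_i\mathbf e_k}{q_i+r_k},\ \mathbf e_i+\mathbf e_k\Big) \tag{3}
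$$

*generators*. Those of the last two kinds are *flow generators*. By [9, Proposition 1], the extreme points of $\operatorname{conv}(X)$ are the points obtained from the origin or from a flow generator by raising any set of zero $y$-coordinates to one. Let $\mathcal K$ be the cone spanned by the generators. It has full dimension $2m$.

**Lemma 1.** $\operatorname{conv}(X)=\{(\mathbf x,\mathbf y)\in\mathcal K:\sum_jx_j\le1,\ \mathbf y\le\mathbf 1\}$.

**Proof.** Every extreme point belongs to the set on the right. Conversely, write a point $(\mathbf x,\mathbf y)$ of that set as a nonnegative combination of generators. The weights of the flow generators add up to $\sum_jx_j\le1$. Their contribution is therefore a point $(\mathbf x,\mathbf y')\in\operatorname{conv}(X)$ with $\mathbf y'\le\mathbf y\le\mathbf 1$. Setting $y_j$ to one is an affine map of $X$ into itself. Hence $\operatorname{conv}(X)$ is closed under raising $y$-coordinates to any values at most one. ∎

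It remains to find the facets of $\mathcal K$, which correspond to the facets of $\operatorname{conv}(X)$ through the origin. We represent their coefficients in the square $Q=[0,1]^2$, with coordinates $(s,t)$. Set

$$
s_i=\frac{q_i}{1+q_i}\quad(i\in S^+),\qquad t_k=\frac{r_k}{1+r_k}\quad(k\in S^-).
$$

The *line* of a good supplier $i$ is the vertical segment $\Lambda_i=\{s_i\}\times[0,1]$. The line of a bad supplier $k$ is the horizontal segment $\Lambda_k=[0,1]\times\{t_k\}$. Thus $\Lambda_1$ is the rightmost vertical line.

A *profile* $z$ consists of an affine function $G_j$ on each line $\Lambda_j$. We write it as $M_i(t)$ for a good supplier and as $L_k(s)$ for a bad one. The inequality of the profile is

$$
\sum_{k\in S^-}(1+r_k)\Big[L_k(1)\,x_k+L_k(0)\,\frac{y_k-x_k}{r_k}\Big]\ \le\ \sum_{i\in S^+}(1+q_i)\Big[M_i(1)\,x_i+M_i(0)\,\frac{y_i-x_i}{q_i}\Big]. \tag{4}
$$

Every homogeneous linear inequality in $(\mathbf x,\mathbf y)$ has this form for exactly one profile.

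The following table attaches to each generator a point of $Q$, called a *node*, and a *gap* $\Delta_z$ at that node. Substitution shows that the slack of (4) at the generator is the gap times the positive factor in the last column.

| Generator | Node | Gap $\Delta_z$ | Factor |
|---|---|---|---|
| $\mathbf g_{ik}$ | $(s_i,t_k)$ | $M_i(t_k)-L_k(s_i)$ | $(1+q_i)(1+r_k)/(q_i+r_k)$ |
| $(\mathbf e_i,\mathbf e_i)$ | $(s_i,1)$ | $M_i(1)$ | $1+q_i$ |
| $(\mathbf 0,\mathbf e_i)$ | $(s_i,0)$ | $M_i(0)$ | $(1+q_i)/q_i$ |
| $(\mathbf 0,\mathbf e_k)$ | $(0,t_k)$ | $-L_k(0)$ | $(1+r_k)/r_k$ |

Let $\Gamma$ be the set of nodes. No node lies on the right side of $Q$. A node is *tight* if its gap is zero. The table and cone duality give the following statement.

**Lemma 2.** *Inequality (4) is valid for $X$ if and only if $z$ belongs to the pointed cone*

$$
\mathcal C=\{z:\Delta_z(a)\ge0\text{ for all }a\in\Gamma\}.
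$$

*It defines a facet of $\operatorname{conv}(X)$ if and only if $z$ spans an extreme ray of $\mathcal C$.*

### 2.2 Facets of the Single-Consumer Polytope

A *wall system* is a set of closed segments of positive length, called *walls*, with three properties.

- **(W1)** Every wall lies on a supplier's line, and each line carries at most one wall.
- **(W2)** Every endpoint of a wall lies on $\partial Q$ or in the relative interior of another wall.
- **(W3)** The relative interiors of the walls are pairwise disjoint.

Walls therefore meet only in T-junctions, and no two walls share an endpoint. The regions they cut out of $Q$ have no reflex corners, so they are rectangles. We call these closed rectangles *rooms*. Each side of a room lies in a single wall or in a side of $Q$. A wall $w$ *rests on* a wall $w'$ if an endpoint of $w$ lies in the relative interior of $w'$.

A *floorplan* is a wall system in which exactly one wall reaches the right side of $Q$. That wall is the *root*, and its right endpoint $e^*$ is the *exit*. A floorplan is *reduced* if every wall can be reached from the root by a sequence of walls, each resting on the next.

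The *potential* of a floorplan is the continuous function $F$ on $Q$ that is

- bilinear on every room, that is, a linear combination of $1,s,t,st$;
- affine along every wall;
- zero on the left, top and bottom sides of $Q$, and equal to one at the exit.

Lemma 3 below shows that $F$ exists and is unique. It also gives the values of $F$ on the walls as probabilities. A particle inside a wall jumps to one of the two endpoints of that wall, with the probabilities that preserve its expected position. It repeats this until it reaches $\partial Q$. The value of $F$ at the starting point is the probability of stopping at the exit.

**Definition.** A *layout* is a pair $(W,\rho)$. Here $W$ is a reduced floorplan. The map $\rho$ assigns to each supplier without a wall a room whose interior meets that supplier's line, subject to one condition:

- **(A)** If a room touching the right side of $Q$ receives a bad supplier, it also receives a good supplier.

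The *trace* $I_j$ of supplier $j$ is its wall if it has one, and is $\Lambda_j\cap\rho(j)$ otherwise. The potential $F$ of $W$ is affine on $I_j$. The *profile of the layout* is obtained by letting $G_j$ be the affine function on $\Lambda_j$ that agrees with $F$ on $I_j$. We call the resulting inequality (4) a *floorplan inequality*.

**Theorem 1 (Floorplan Facets).** *Every floorplan inequality is valid and facet-defining for $\operatorname{conv}(X_{m_+,m_-})$. Different layouts define different facets.*

We illustrate the construction before proving the theorem.

**Example.** Take $\mathbf p=(11,7,-3,-5)$, the instance used in [9]. Then $s_1=\frac{11}{12}$, $s_2=\frac78$, $t_3=\frac34$ and $t_4=\frac56$. In the following reduced floorplan, each wall is labelled by its supplier and the exit is marked by a star.

```
+--------+-------------+
|        |2            |
|        +------+--4---*
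|        |      |      |
+---3----+------+      |
|               |1     |
+---------------+------+
```

Let $v_1,\dots,v_4$ be the values of $F$ at $(s_2,t_4)$, $(s_2,t_3)$, $(s_1,t_3)$ and $(s_1,t_4)$. Since $F$ is affine along the walls,

$$
v_1=\tfrac23v_2,\qquad v_2=\tfrac{21}{22}v_3,\qquad v_3=\tfrac9{10}v_4,\qquad v_4=\tfrac23v_1+\tfrac13 .
$$

The solution is $(\frac{21}{68},\frac{63}{136},\frac{33}{68},\frac{55}{102})$. Hence

$$
M_1=\tfrac{11}{17}t,\qquad M_2=\tfrac{63}{34}(1-t),\qquad L_3=\tfrac9{17}s,\qquad L_4=\tfrac1{17}(94s-77).
$$

Multiplying (4) by $85/6$ gives

$$
-110x_1+30x_2+30x_3+162x_4\le30y_2+77y_4 .
$$

This is the first of three facets that are listed for this instance in [9] but belong to neither of its classes. The floorplan with top and bottom interchanged, whose root is on $\Lambda_3$, gives the second. The third comes from two walls (Section 2.4). Altogether there are six layouts with one wall, eight with two walls and two with four walls. These are the sixteen inequalities displayed in [9].

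The proof of Theorem 1 uses three lemmas. Let $W$ be a wall system, and let $E$ be its set of endpoints. Define a matrix $P$ indexed by $E\times E$ as follows. If $e\in E$ lies in the relative interior of the wall with endpoints $f$ and $f'$, write $e$ as the convex combination

$$
e=P(e,f)\,f+P(e,f')\,f'.
$$

All other entries of $P$ are zero. In particular, the rows of the endpoints on $\partial Q$ are zero.

Suppose that an affine function $G_j$ is given on each wall $w_j$. Its *defect* at an endpoint $e$ of $w_j$ is

$$
\delta(e)=\begin{cases}G_j(e)-G_h(e)&\text{if $e$ lies in the relative interior of }w_h,\\ G_j(e)&\text{if }e\in\partial Q.\end{cases}
$$

If the functions come from a profile $z$ and $e$ is a node, then

$$
\delta(e)=\Delta_z(e)\ \text{ if $w_j$ is vertical},\qquad\delta(e)=-\Delta_z(e)\ \text{ if $w_j$ is horizontal}. \tag{5}
$$

**Lemma 3.** *We have $P^n\to0$. Every vector in $\mathbb R^E$ is the defect vector of exactly one family of affine functions on the walls. If all defects are nonnegative (nonpositive), then each function is nonnegative (nonpositive) on its wall.*

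**Proof.** The matrix $P$ is substochastic. From any endpoint not on $\partial Q$, some transition of positive probability strictly decreases $s+t$. A zero row can thus be reached from every state, so $P^n\to0$. The functions are determined by their endpoint values $v\in\mathbb R^E$, and $\delta=(I-P)v$. Therefore $v=\sum_{n\ge0}P^n\delta$, which proves the remaining claims. ∎

For a floorplan, prescribe defect one at the exit and zero elsewhere. The resulting functions agree where walls meet. Extend them by zero on the left, top and bottom sides of $Q$, and affinely on the two parts of the right side. The boundary values on each room are affine on each of its sides, so they have a unique bilinear extension. This proves that the potential exists and is unique. The formula for $v$ gives its probabilistic interpretation.

**Lemma 4.** *The potential $F$ of a reduced floorplan is convex in $s$ and concave in $t$. Along a supplier's line, its slope changes exactly at the points that lie in the relative interior of a perpendicular wall.*

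**Proof.** The *bend* of a piecewise affine function of one variable at a point is its right slope minus its left slope. For $i\in S^+$, let $J_i(t)$ be the bend of $F(\cdot,t)$ at $s_i$. For $k\in S^-$, let $J_k(s)$ be the negative of the bend of $F(s,\cdot)$ at $t_k$. We regard $J_j$ as a function on $\Lambda_j$.

The function $F$ is bilinear on each cell of the grid formed by all supplier lines. Hence $J_j$ is continuous and piecewise affine, with breakpoints only at nodes. Second differences in $s$ and in $t$ commute, so

$$
\text{bend of $J_i$ at }t_k=-\big(\text{bend of $J_k$ at }s_i\big). \tag{6}
$$

Consider a point of $\Lambda_j\setminus\partial Q$ that is not in the relative interior of a wall of $j$. By (W1) and (W2), it lies in the interior of a room or in the relative interior of a perpendicular wall. In both cases $J_j$ vanishes there. Also, $J_j$ vanishes on the left, top and bottom sides of $Q$.

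Let $l$ be the supplier of the root. On the right side of $Q$,

$$
F(1,t)=\tau_l(t):=\min\Big\{\frac t{t_l},\frac{1-t}{1-t_l}\Big\}. \tag{7}
$$

Thus $J_k(1)=0$ for $k\ne l$, and $\kappa:=J_l(1)>0$. It remains to prove that $J_j>0$ on the relative interior of each wall $w_j$.

For an endpoint $e\ne e^*$ of a wall $w_h$, let $\mu(e)$ be the derivative of $J_h$ at $e$ in the direction pointing into $w_h$. Let $a$ be a node in the relative interior of $w_j$, and let $\Lambda_h$ be the other line through $a$. There are two possibilities.

- If $a$ is an endpoint of a wall of $h$, then $J_h$ is zero on one side of $a$ and has bend $\mu(a)$ at $a$.
- Otherwise, (W3) shows that $J_h$ is zero near $a$.

By (6), the bends of $J_j$ inside $w_j$ are therefore $-\mu(e)$ at the endpoints $e$ of other walls that lie there, and zero elsewhere.

For such an endpoint $e$, let $T_e$ be the function on $w_j$ that vanishes at both ends and has a single bend, equal to $-1$, at $e$. It is positive in the relative interior of $w_j$. Its inward derivative at an end $f$ of $w_j$ is $P(e,f)$. On $w_j$ we now have

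$$
J_j=\sum_e\mu(e)T_e+B_j, \tag{8}
$$

where $B_j=0$ for $j\ne l$, and $B_l$ is the affine function that increases from $0$ to $\kappa$ along the root. Taking inward derivatives gives

$$
\mu(f)=\beta(f)+\sum_{e\ne e^*}\mu(e)P(e,f)\qquad(f\in E\setminus\{e^*\}). \tag{9}
$$

Here $\beta$ is positive at the left end of the root and zero elsewhere.

Let $P_0$ be $P$ with the row and column of $e^*$ removed. By Lemma 3, $P_0^n\to0$, so $\mu=\beta\sum_{n\ge0}P_0^n\ge0$. Moreover, $\mu$ is positive at the left end of the root. By (9), if a wall other than the root has in its relative interior an endpoint with $\mu>0$, then $\mu>0$ at both of its own ends. Since the floorplan is reduced, induction shows that every wall other than the root contains such an endpoint. Formula (8) now gives $J_j>0$ in the relative interior of every wall. ∎

Call a floorplan *complete* if every supplier has a wall. By Lemma 3, a complete floorplan $W'$ determines a unique profile $z(W')$ with defect one at the exit and zero at all other endpoints.

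**Lemma 5.** *The profiles of layouts are exactly the profiles $z(W')$ of complete floorplans.*

**Proof.** Suppose that a complete floorplan $W'$ contains the floorplan of a layout $(W,\rho)$, and that each additional wall lies in the trace of its supplier. The profile of the layout then agrees with the potential of $W$ on every wall of $W'$. Its defects are one at the exit and zero elsewhere, so it equals $z(W')$. We show that every layout and every complete floorplan occur in such a pair.

Given a layout, add the trace of each good supplier without a wall as a new wall. Then treat each bad supplier without a wall. Add the part of its trace from the left side of its room to the first new vertical wall in that room. If the room has no new vertical wall, add the whole trace. Properties (W1)–(W3) are preserved. By (A), no new wall reaches the right side of $Q$. The result is a complete floorplan.

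Conversely, let $W'$ be a complete floorplan. Let $W$ consist of the root and all walls reached from it by the resting relation. Then $W$ is a reduced floorplan. The relative interior of a wall $w_j\notin W$ contains no endpoint of a wall of $W$, by the definition of $W$. By (W3), it is thus disjoint from all walls of $W$. It therefore lies in the interior of one room of $W$, which we take as $\rho(j)$.

To check (A), suppose that $w_k\notin W$ is horizontal and that $\rho(k)$ touches the right side of $Q$. Since $w_k$ is not the root, its right endpoint lies in the interior of $\rho(k)$. The vertical wall containing that endpoint is not in $W$, and its supplier is assigned to the same room. ∎

**Proof of Theorem 1.** Let $z$ be the profile of a layout $(W,\rho)$.

*Validity.* Each $G_j$ agrees with $F$ on a segment of positive length. Lemma 4 gives

$$
L_k\le F\ \text{ on }\Lambda_k,\qquad F\le M_i\ \text{ on }\Lambda_i. \tag{10}
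$$

Since $F=0$ at the nodes on $\partial Q$, all gaps are nonnegative. The inequality is valid by Lemma 2. This argument does not use (A).

*Tight nodes.* Each end of a trace $I_j$ lies on $\partial Q$ or in the relative interior of a perpendicular wall. For a wall, this is (W2). For a supplier without a wall, it holds because (W2) prevents any perpendicular wall from ending on $\Lambda_j$. By Lemma 4, $G_j=F$ therefore holds exactly on $I_j$. Together with (10), this gives:

$$
\text{a node is tight if and only if it lies in }I_j\text{ for every line }\Lambda_j\text{ through it.} \tag{11}
$$

*The inequality defines a facet.* By Lemma 5, $z=z(W')$ for a complete floorplan $W'$. Its $2m-1$ endpoints other than the exit are tight nodes. By Lemma 3 and (5), their gaps are linearly independent functions of the profile. The space of profiles has dimension $2m$, and $z\ne0$. Hence $z$ spans an extreme ray of $\mathcal C$.

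*The facet determines the layout.* By (7) and (10), $\max_kL_k(1)=1$, and the maximum is attained only by the supplier $l$ of the root. Two layouts $(W,\rho)$ and $(\widetilde W,\widetilde\rho)$ that define the same facet thus have the same profile and the same $l$.

By (11), the root extends from the leftmost tight node on $\Lambda_l$ to the right side of $Q$. Every other wall is the convex hull of the tight nodes on its line. So the two roots coincide, and a supplier with a wall in both floorplans has the same wall in both.

If a common wall rests on the wall of supplier $h$ in $W$, then (W2) forces $h$ to have a wall in $\widetilde W$ as well. Since $W$ is reduced, induction gives $W\subseteq\widetilde W$. By symmetry, $W=\widetilde W$. Finally, $I_j=\{G_j=F\}$ determines the room of each supplier without a wall, so $\rho=\widetilde\rho$. ∎

### 2.3 Separation

The first part of the next proposition is the usual cut-generating linear program. The second extends the separation routine of [9] to any fixed floorplan.

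**Proposition 1.** *Let the data and the point $(\mathbf x^*,\mathbf y^*)$ be rational, with $\sum_jx_j^*\le1$ and $\mathbf y^*\le\mathbf 1$.*

1. *One linear program with $2m$ variables and $O(m_+m_-)$ constraints either shows that the point is in $\operatorname{conv}(X)$ or yields a violated facet.*
2. *For a given reduced floorplan $W$, one can find in $O(m^3)$ arithmetic operations a valid inequality whose slack at the point is at most that of every floorplan inequality built on $W$.*

**Proof.** 1. Minimize the slack of (4) at the point over $\{z\in\mathcal C:\sum_{a\in\Gamma}\Delta_z(a)=1\}$. This set is a polytope whose vertices span the extreme rays of $\mathcal C$. Take an optimal vertex and apply Lemmas 1 and 2.

2. Compute $F$ by solving the linear system of Lemma 3. The slack of (4) is a sum of one term per supplier. For each supplier without a wall, choose the room that minimizes its term. The result is valid even if (A) fails. ∎

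### 2.4 Relation to Lifted Facets and Expansive Motions

Suppose that the only wall is the root $\Lambda_l$. Then $F=s\,\tau_l(t)$. If $T$ is the set of good suppliers assigned to the upper room, (4) is a positive multiple of

$$
\sum_{i\in T}x_i+\sum_{k\in S^-}\min\Big\{1,\frac{r_k}{r_l}\Big\}x_k\le\sum_{i\in S^+\setminus T}\frac{q_i}{r_l}x_i+\sum_{i\in T}y_i .
$$

These are the lifted blending inequalities. Condition (A) excludes exactly the two exceptional cases of [9, Theorem 1].

Suppose next that there are two walls: a vertical line $\Lambda_j$ and the part of $\Lambda_l$ to its right. Then $F=(s-s_j)^+\tau_l(t)/(1-s_j)$. Let $T^-\subseteq S^-\setminus\{l\}$ contain the bad suppliers assigned to the two right rooms. Let $T^+\subseteq\{1,\dots,j-1\}$ contain the good suppliers assigned to the upper right room. Now (4) is a positive multiple of

$$
\sum_{k\in T^-\cup\{l\}}\min\Big\{1,\frac{r_l}{r_k}\Big\}\big[(q_j+r_k)x_k-q_jy_k\big]\le\sum_{i<j,\ i\notin T^+}(q_i-q_j)x_i+\sum_{i\in T^+}\frac{r_l(q_i-q_j)}{q_i}(y_i-x_i). \tag{12}
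$$

The lifted variable upper bound inequalities of [9, Theorem 2] are the case in which every $k\in T^-$ satisfies $k<l$. In the example, $j=2$, $l=3$, $T^+=\{1\}$ and $T^-=\{4\}$ give the third unclassified facet,

$$
60x_1+550x_3+396x_4\le60y_1+385y_3+231y_4 .
$$

The cone $\mathcal C$ also has a mechanical interpretation. Place points at $(s_i,0)$ and $(t_k,1)$ and give them velocities. The rates of change of the squared distances between the two groups have the form $M_i(t_k)-L_k(s_i)$. These linear forms appear in bipartite rigidity [6], and their nonnegativity says that the motion expands these distances. The theorem of [10] concerns all pairs in a point set in general position, so it does not cover our cone, although its method can be adapted. The potential is a bilinear spline on a T-mesh, a type of function studied in [4].

## 3 The Convex Hull for Any Number of Suppliers

**Theorem 2 [A Polyhedral Description of $\operatorname{conv}(X_{m_+,m_-})$].** *The polytope $\operatorname{conv}(X_{m_+,m_-})$ is the set of solutions of the floorplan inequalities together with*

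$$
x_j\ge0,\quad y_j\le1\quad(j\in S),\qquad x_i\le y_i\quad(i\in S^+),\qquad\sum_{j\in S}x_j\le1. \tag{13}
$$

*If $m_+\ge2$, all these inequalities define distinct facets. If $m_+=1$, the same is true after deleting $x_1\ge0$, $x_1\le y_1$ and $\sum_jx_j\le1$, which are redundant.*

The cone $\mathcal C$ is degenerate: an extreme ray can have many more than $2m-1$ tight nodes. Following the approach of [10], we remove the degeneracy by translating its constraints. Put

$$
\varphi(s,t)=s^2\,t(1-t),\qquad\mathcal D=\{z:\Delta_z(a)+\varphi(a)\ge0\text{ for all }a\in\Gamma\}.
$$

The polyhedron $\mathcal D$ contains the origin and has recession cone $\mathcal C$, so it is pointed. A node is *active* at $z\in\mathcal D$ if its constraint holds with equality.

**Lemma 6.** *Let $z$ be a vertex of $\mathcal D$, and let $w_j$ be the convex hull of the active nodes on $\Lambda_j$. Then $\{w_j:j\in S\}$ is a wall system. The active nodes are exactly its $2m$ endpoints, and $w_1=\Lambda_1$.*

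**Proof.** We first rule out crossings. Suppose that $(s,t)$ is a node and that

$$
(s',t),\quad(s'',t),\quad(s,t'),\quad(s,t'')
$$

are active nodes, with $s'<s<s''$ and $t'<t<t''$. Write $s=\lambda s'+(1-\lambda)s''$. Define

$$
D_sf=\lambda f(s')+(1-\lambda)f(s'')-f(s),
$$

and define $D_t$ in the same way.

Set $\Delta_z=0$ at the corners $(0,0)$ and $(0,1)$, and regard the left, top and bottom sides of $Q$ as lines carrying the zero function. On the nine points of $\{s',s,s''\}\times\{t',t,t''\}$, the gap is then a function affine in $t$ minus a function affine in $s$. Hence $D_sD_t\Delta_z=0$, and

$$
D_sD_t(\Delta_z+\varphi)=D_s(s^2)\cdot D_t\big(t(1-t)\big)<0 .
$$

But $\Delta_z+\varphi\ge0$ at all nine points. The only points with negative coefficients in $D_sD_t$ are the four active nodes above, where $\Delta_z+\varphi$ vanishes. The left-hand side is therefore nonnegative, a contradiction.

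It follows that each active node $(s_i,t_k)$ is an endpoint of $w_i$ or of $w_k$. An active node on $\partial Q$ is an endpoint of the segment on its line. So there are at most $2m$ active nodes. A vertex has at least $2m$, and equality holds. Consequently, every $w_j$ has two distinct endpoints, and no node is an endpoint of two segments.

An endpoint not on $\partial Q$ is active, so it belongs to the perpendicular segment through it. It must lie in the relative interior of that segment. This proves (W1) and (W2), and the absence of crossings gives (W3).

Finally, all horizontal walls lie in $\{s\le s_1\}$. None of them contains a point of $\Lambda_1$ in its relative interior. Both endpoints of $w_1$ therefore lie on $\partial Q$. ∎

**Proof of Theorem 2.** Let $d=(L,M)$ span an extreme ray of $\mathcal C$. We show that its inequality is a positive multiple of a floorplan inequality, of $x_j\ge0$, or of $x_i\le y_i$ with $i\in S^+$. Lemmas 1 and 2 and Theorem 1 then give the description.

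The vector $d$ is the direction of an unbounded edge of $\mathcal D$. To see this, minimize over $\mathcal D$ a linear function that is nonnegative on $\mathcal C$ and vanishes on $\mathcal C$ only along this ray. The optimal face is pointed and has the ray as its recession cone. It therefore has an unbounded edge in direction $d$.

Let $W=\{w_j\}$ be the wall system at the vertex of this edge. By Lemma 6, exactly $2m$ constraints are active at the vertex, so exactly one of them is released along the edge. Thus $\Delta_d$ is positive at one endpoint $\hat e$ of $W$ and zero at all the others. We distinguish three cases.

**Case 1: $\hat e$ is an endpoint of a horizontal wall.** By (5), all defects of $d$ are nonpositive. Lemma 3 gives $M_i\le0$ on $w_i$ for each $i\in S^+$. Since $d\in\mathcal C$, we also have $M_i\ge0$ on $[0,1]$. Hence every $M_i$ is identically zero.

The profiles in $\mathcal C$ with $M=0$ form the product over $k\in S^-$ of the cones

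$$
\{L_k:\ L_k(0)\le0,\ L_k(s_1)\le0\}.
$$

As $d$ is extreme, only one $L_k$ is nonzero, and it is a positive multiple of $-s$ or of $s-s_1$. The first choice gives $x_k\ge0$. The second gives the layout with walls $\Lambda_1$ and $[s_1,1]\times\{t_k\}$ in which all other suppliers are assigned to the left room.

**Case 2: $\hat e$ is an endpoint of a vertical wall, and $L=0$.** The profiles in $\mathcal C$ with $L=0$ are those with $M_i(0)\ge0$ and $M_i(1)\ge0$ for all $i\in S^+$. So only one $M_i$ is nonzero, and it is a positive multiple of $t$ or of $1-t$. These give $x_i\ge0$ and $x_i\le y_i$.

**Case 3: $\hat e$ is an endpoint of a vertical wall, and $L\ne0$.** All defects are now nonnegative, so $L_k\ge0$ on $w_k$ for every $k\in S^-$.

If $M_1$ were zero, each $L_k$ would be nonpositive at $0$ and at $s_1$, and hence on $w_k$. This would force $L=0$. Thus $M_1\ne0$. The defects at the ends of $w_1=\Lambda_1$ are $M_1(0)$ and $M_1(1)$, so $\hat e$ is one of these two ends.

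Some horizontal wall rests on $w_1$. Otherwise $W\setminus\{w_1\}$ would be a wall system on which $d$ has zero defects, and Lemma 3 would again give $L=0$.

Among the walls resting on $w_1$, let $w_l$ be the one closest to $\hat e$. Shorten $w_1$ by moving its endpoint $\hat e$ to $(s_1,t_l)$, and extend $w_l$ to the right side of $Q$. The new endpoint of $w_1$ is in the relative interior of the extended $w_l$. Every other wall that rested on $w_1$ still does. No crossing is created, because there were no walls to the right of $\Lambda_1$. We obtain a complete floorplan $W'$ whose root is the extended $w_l$.

Every endpoint of $W'$ other than the exit was an endpoint of $W$ different from $\hat e$. The defects of $d$ on $W'$ therefore vanish except at the exit. Lemma 3 gives

$$
d=L_l(1)\,z(W').
$$

By Lemma 5 and Theorem 1, $z(W')$ is the profile of a layout and lies in $\mathcal C$. Both $d$ and $z(W')$ are nonzero and $\mathcal C$ is pointed, so $L_l(1)>0$. This completes the proof of the description.

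It remains to decide which inequalities in (13) define facets. None of them is a multiple of a floorplan inequality, because the latter is homogeneous and has $\max_kL_k(1)=1$.

- Suppose that $j\in S^-$, or that $j\in S^+$ and $m_+\ge2$. The vectors $(\mathbf 0,\mathbf e_h)$ for $h\in S$ and the flow generators not involving $j$ span the hyperplane $x_j=0$.
- Suppose that $i\in S^+$ and $m_+\ge2$. The vector $(\mathbf e_i,\mathbf e_i)$ and the generators not involving $i$ span the hyperplane $x_i=y_i$.
- The face $y_j=1$ contains an $m$-dimensional set of points $(\mathbf x,\mathbf 1)$, as well as $(\mathbf 0,\mathbf 1-\mathbf e_h)$ for every $h\ne j$. It has dimension $2m-1$.
- Suppose that $m_+\ge2$. The face $\sum_jx_j=1$ contains an $(m-1)$-dimensional set of points $(\mathbf x,\mathbf 1)$. For every $h\in S$, it also contains $(\mathbf e_i,\mathbf 1-\mathbf e_h)$ with $i\in S^+\setminus\{h\}$. It has dimension $2m-1$.

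If $m_+=1$, then $\sum_jx_j\le y_1$ is valid. Each of the equations $x_1=0$ and $x_1=y_1$ forces $x_k=0$ for all $k\in S^-$, and $\sum_jx_j=1$ forces $y_1=1$. These three faces are not facets, so their inequalities are redundant. ∎

If $m_+=1$ or $m_-=1$, a reduced floorplan has at most two walls, and (A) forces $T^-=\emptyset$ in (12). Theorem 2 then reduces to Theorems 3 and 4 of [9].

## 4 Consequences

### 4.1 The Face Lattice and the Number of Facets

**Corollary 1.** *For distinct nonzero $p_1,\dots,p_m$, the face lattice of $\operatorname{conv}(X_{m_+,m_-})$ depends only on $m_+$ and $m_-$.*

**Proof.** Take two instances with the same $m_+$ and $m_-$. Increasing homeomorphisms of the two axes carry the supplier lines of one to those of the other. They induce a bijection between layouts, and by (11) this bijection preserves tight nodes.

Every extreme point is a sum of generators, indexed in the same way in both instances. It lies on a floorplan facet exactly when the nodes of all its summands are tight. Its incidences with (13) also depend only on these indices. By Theorem 2, the two polytopes have the same vertex–facet incidences. ∎

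Let $N(m_+,m_-)$ be the number of layouts. By Theorem 2, it differs from the number of facets by at most $3m$.

**Theorem 3 [The Number of Facets].** *Let $\nu=\min\{m_+,m_-\}\ge2$. For every integer $g$ with $2\le g\le\nu$,*

$$
g^{\,m-2g}\le N(m_+,m_-)\le(8\nu+8)^m .
$$

*In particular, $\log N(m_+,m_-)=(1+o(1))\,m\log\nu$ as $\nu\to\infty$.*

**Proof.** For the lower bound, let $\sigma_1<\dots<\sigma_{g-1}$ be the $g-1$ smallest values $s_i$, and put $\sigma_0=0$. Let $\theta_1<\dots<\theta_{g-1}$ be the $g-1$ smallest values $t_k$. Take the walls

$$
V_h=\{\sigma_h\}\times[\theta_h,1],\qquad H_h=[\sigma_{h-1},s_1]\times\{\theta_h\}\qquad(1\le h\le g-1),
$$

together with $V=\{s_1\}\times[0,t_m]$ and the root $[\sigma_{g-1},1]\times\{t_m\}$. These form a floorplan. It is reduced, because each wall in the sequence

$$
\text{root},\ V_{g-1},\ H_{g-1},\ V_{g-2},\ \dots,\ V_1,\ H_1,\ V
$$

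rests on the next.

Each remaining vertical line crosses all the walls $H_h$, and each remaining horizontal line crosses all the walls $V_h$. Each of the $m-2g$ remaining suppliers can therefore be assigned to at least $g$ rooms that do not touch the right side of $Q$. All these assignments satisfy (A).

For the upper bound we use a sweep encoding; see [1] for related counting problems. In a reduced floorplan, every wall other than the root has a perpendicular wall resting on it, and a wall rests on at most two others. So there are at most $2\nu+1$ walls in each direction.

First record which suppliers have walls, in at most $2^m$ ways. Next record the lower or left end of every trace. It lies on $\partial Q$ or on the line of a perpendicular wall, which gives at most $(2\nu+2)^m$ possibilities in total.

Now extend the walls upward and to the right, visiting the interior nodes in order of increasing $s+t$. A wall that arrives at a node alone must continue, by (W2). If two walls arrive, exactly one of them ends, by (W2) and (W3). There are at most $m$ such meetings, so $m$ bits determine the floorplan. The recorded ends then determine $\rho$. This gives $N\le2^m(2\nu+2)^m2^m$.

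The asymptotic formula follows by taking $g=\lceil\nu/\log\nu\rceil$ and using $m\ge2\nu$. ∎

The two classes of [9] contain at most $m^22^m$ inequalities. As $\nu\to\infty$, they account for a fraction $\nu^{-(1+o(1))m}$ of the facets.

### 4.2 A Nonzero Right-Hand Side

Consider the set proposed for further study in [9, Section 5]:

$$
X^b=\Big\{(\mathbf x,\mathbf y)\in\mathbb R^m_+\times\{0,1\}^m:\ \sum_{j\in S}p_jx_j\ge b,\ \ \sum_{j\in S}x_j\le1,\ \ \mathbf x\le\mathbf y\Big\}.
$$

Introduce a supplier $0$ with $p_0=0$ to carry the unused demand $x_0=1-\sum_{j\in S}x_j$. The first constraint becomes

$$
\sum_{j=0}^m(p_j-b)x_j\ge0 .
$$

The *auxiliary instance* is the set (2) with suppliers $S\cup\{0\}$ and coefficients $p_j-b$. Let it have $m'_+$ good and $m'_-$ bad suppliers. If no $p_j$ equals $b$, then $m'_+=0$ means that $X^b$ is empty, and $m'_-=0$ means that its first constraint is redundant.

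Call a layout of the auxiliary instance *anchored* if the trace $I_0$ reaches the left side of $Q$ when $b>0$, or the bottom side when $b<0$. By (11), this says exactly that its inequality has no $y_0$ term.

**Theorem 4 [A Polyhedral Description of $\operatorname{conv}(X^b)$].** *Suppose that $0,b,p_1,\dots,p_m$ are pairwise distinct and that $m'_+,m'_-\ge1$. Then $\operatorname{conv}(X^b)$ is described by $\mathbf 0\le\mathbf x\le\mathbf y\le\mathbf 1$, $\sum_{j\in S}x_j\le1$, and the inequalities of the anchored layouts, with $x_0$ replaced by $1-\sum_{j\in S}x_j$. If $m'_+\ge3$ and $m'_-\ge2$, the anchored layouts define distinct facets of $\operatorname{conv}(X^b)$.*

**Proof.** Let $\mathcal K'$ be the cone of the auxiliary instance, and let $\mathcal K''$ be its projection obtained by deleting $y_0$. The valid homogeneous inequalities for $\mathcal K''$ form the face of the dual cone of $\mathcal K'$ on which the coefficient of $y_0$ is zero. So the facets of $\mathcal K''$ are given by the facets of $\mathcal K'$ without a $y_0$ term. By Theorem 2, these are the anchored inequalities and some of the bounds $x_j\ge0$ for $j\in S\cup\{0\}$ and $x_i\le y_i$ for $i\in S$.

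We claim that

$$
\operatorname{conv}(X^b)=\Big\{(\mathbf x,\mathbf y):\ \mathbf y\le\mathbf 1,\ \ \Big(1-\sum_{j\in S}x_j,\ \mathbf x,\ \mathbf y\Big)\in\mathcal K''\Big\}. \tag{14}
$$

A point of $X^b$ extends, with $y_0=1$, to a feasible point of the auxiliary instance. This gives one inclusion.

For the other, express a point of the right-hand side through the projected generators. The weights of the flow generators add up to one. Each flow generator gives a point of $X^b$ when $x_0$ and $y_0$ are deleted. The other generators only raise $\mathbf y$, and we conclude as in Lemma 1. This proves (14) and the description.

Now let $m'_+\ge3$ and $m'_-\ge2$, and fix an anchored layout. Its tight generators span a space of dimension $2m+1$. The generators without flow span only $m+1$ dimensions, so at least $m$ flow generators are tight. The layout thus defines a facet of the section of $\mathcal K''$ by $\sum_{j=0}^mx_j=1$, and distinct layouts define distinct facets of this section.

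A good supplier occurs in $m'_-+1$ flow generators, and a bad supplier in $m'_+$. Since $m'_++m'_-=m+1$, both numbers are at most $m-1$. For every $j\in S$, some tight flow generator therefore has $y_j=0$. The average of the tight flow generators is a point of the facet with $y_j<1$ for all $j\in S$. Hence the facet keeps its dimension when $\mathbf y\le\mathbf 1$ is imposed. ∎

## 5 Future Research

Proposition 1 relies on linear programming to separate over all layouts. The proof of Lemma 6 shows that the vertices of $\mathcal D$ are wall systems, so simplex pivots have a combinatorial meaning. We do not know whether this leads to a strongly polynomial separation algorithm. We have also not tested the new inequalities computationally. Proposition 1 makes it possible to measure how much is gained by allowing more than two walls.

The floorplan inequalities remain valid with arc capacities, several consumers or several attributes, but we do not claim that they describe those convex hulls. A natural next case is a single attribute with both a lower and an upper quality limit. It would also be useful to know which layouts give distinct facets in the limit when several suppliers have the same quality.
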